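\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}

\title{Optimal Weights for Discriminatory Processor Sharing\\
with Infinite-Variance Job Sizes in Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the weight selection problem for the M/G/1 Discriminatory Processor
Sharing queue in heavy traffic, when the heaviest job size tails are regularly
varying with index $-\alpha$, $1<\alpha<2$. The mean workload is then infinite,
so the classical conservation law gives no information. We show that the
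limiting expected sojourn times obey a nonlinear conservation law instead. For
linear holding costs, the asymptotically optimal weights of the classes with the
heaviest tails have unique finite ratios, given by an explicit index formula.
Optimality holds among all weight vectors, including those that depend on the
load. For fixed weights we also find the limit distribution of the stationary
queue lengths and sojourn times. The state space collapses, as it does with
finite variance, but the limit is exponential if and only if all the classes with
the heaviest tails have the same weight.
\end{abstract}

\noindent\textbf{Keywords:} Discriminatory Processor Sharing, heavy tails, heavy
traffic, conservation law, optimization.

\section{Introduction}

In Kleinrock's Discriminatory Processor Sharing (DPS) queue \cite{Kle67}, every
class $k=1,\ldots,M$ has a weight $g_k>0$, and the server divides its capacity
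among the jobs present in proportion to their weights. Equal weights give
Processor Sharing (PS). The model describes unequal bandwidth sharing among data
flows; see the survey \cite{AAA06}. The weights are the only control that it
offers, so the basic question is how to choose them.

For exponential job sizes the answer is to imitate the $c\mu$-rule, which is a
strict priority policy. Kim and Kim \cite{KK06} proved that DPS improves on PS
whenever classes with smaller means have larger weights. Osipova \cite{Osi08}
proved, for well separated means, that the expected sojourn time keeps decreasing
as these weights are spread further apart. Verloop, Ayesta and Borst \cite{VAB10}
obtained monotonicity results for two classes. In \cite{Osi08} such comparisons
are presented as a simplified form of a general problem: to minimize the expected
sojourn time over all weight vectors.

For other distributions, Fayolle, Mitrani and Iasnogorodski \cite{FMI80} described
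the conditional expected sojourn times by integro-differential equations and
transforms. More explicit results are available in heavy traffic, where the scaled
queue length vector converges to a deterministic vector times an exponential
variable. This was shown by Rege and Sengupta \cite{RS96} for exponential sizes,
in \cite{KNB04,VAN11} for phase-type sizes, and by Grishechkin \cite{Gri92} for
sizes with finite second moments. Verloop, Ayesta and N\'u\~nez-Queija
\cite{VAN11} showed that the limiting cost again decreases as the weights move
towards a suitable strict priority order.

Flow sizes in the Internet, however, are commonly modelled by power laws with
infinite variance \cite{CB97}. Giving strict priority to such a class makes the
expected sojourn time of all lower classes infinite. On the other hand,
Avrachenkov et al.\ \cite{AABN05} proved that expected sojourn times under DPS are
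finite for all weights. So this is a setting in which finite weights are really
needed. Sojourn time tails for heavy-tailed DPS were studied in \cite{BOZ05}, but
we know of no earlier result that identifies the best weights, or the
heavy-traffic limit for unequal weights, when the variance is infinite.

We obtain both, for Poisson arrivals and job sizes whose heaviest tails are
regularly varying with index $-\alpha$, $1<\alpha<2$. Let $a_k$ be the coefficient
of class $k$ in the tail of the input, and let $y_k$ be the heavy-traffic limit of
the ratio of its expected sojourn times under DPS and under PS. The achievable
vectors $y$ are exactly the positive solutions of
\[
\sum_k a_k\,y_k^{\alpha-2}(1-y_k)=0
\]
(Theorem~\ref{th:mean}). For $\alpha=2$ this would be a hyperplane, which is the
reason for the optimality of strict priorities. For $\alpha<2$ the left side is
strictly convex in the $y_k$ with $a_k>0$. This leads to finite optimal weight
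ratios for these classes (Theorem~\ref{th:opt}). Finally we find the limit
distribution, which in general is not exponential (Theorem~\ref{th:law}).

The proofs start from the known time change that turns the queue into a branching
process \cite{Gri92}. Lambert, Simatos and Zwart \cite{LSZ13} and Lambert and
Simatos \cite{LS15} used it to study the PS queue length process in heavy traffic,
with finite and with infinite variance. Xu \cite{Xu21} described the corresponding
infinite-variance branching limit by Volterra equations. These three works concern
equal weights, for which the stationary queue length is geometric. Our main tool
is a representation of the expected sojourn times through an average of the
weights against a positive spectral measure. This measure concentrates at the
origin uniformly in the weights, which allows us to exchange the minimization and
the limit.

Section~\ref{sec:model} states the problem. Section~\ref{sec:mean} treats expected
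sojourn times and optimal weights, and Section~\ref{sec:law} treats distributions.
Section~\ref{sec:num} gives an example. The convergence of higher moments is
proved in the Appendix.

\section{Previous results and problem formulation}\label{sec:model}

The server has unit speed. Jobs of class $k$ arrive in a Poisson process of rate
$\lambda_k$, and their sizes are independent copies of a variable $B_k>0$ with
finite mean. All arrival processes and sizes are independent. If $N_k$ jobs of
class $k$ are present, each of them is served at rate $g_k/Z$, where
\[
Z=\sum_j g_jN_j
\]
is the total weight. We fix the size distributions and put
\[
\lambda_k=\rho\hat\lambda_k,\qquad p_k=\hat\lambda_k\E B_k>0,\qquad
\sum_kp_k=1,\qquad \eps=1-\rho .
\]
Thus $\rho<1$ is the load, and heavy traffic means $\rho\uparrow1$.

The queue is stationary. We write $S_k(x)$ for the sojourn time of a class $k$ job
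of size $x$, and set $T_k(x)=\E S_k(x)$ and $\overline T_k=\E T_k(B_k)$. Under PS,
$\overline T_k^{PS}=\E B_k/\eps$, and the total number of jobs equals $n$ with
probability $\eps\rho^n$. Given holding costs $c_k>0$, the problem is to minimize
\[
C_\rho(g)=\sum_kc_k\E N_k=\sum_kc_k\lambda_k\overline T_k
\]
over $g\in(0,\infty)^M$. For $c_k=1$ this amounts to minimizing the expected
sojourn time of the system, as in \cite{Osi08}. A family of weight vectors
$g^\rho$ is \emph{asymptotically optimal} if
$C_\rho(g^\rho)/\inf_gC_\rho(g)\to1$ as $\rho\uparrow1$.

If all $B_k$ have finite variance, the results quoted in the Introduction state
that $\eps(N_k)_k$ converges in distribution to $(p_k/g_k)_k\,\Xi$, where $\Xi$ is
exponential and
\begin{equation}\label{eq:finvar}
\E\Xi=\frac{\sum_k\hat\lambda_k\E B_k^2}{\sum_k\hat\lambda_k\E B_k^2/g_k}.
\end{equation}
We assume instead that, for some $\alpha\in(1,2)$ and some slowly varying function
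$\cL$,
\begin{equation}\label{eq:RV}
\lim_{x\to\infty}\frac{\hat\lambda_k\Prob(B_k>x)}{x^{-\alpha}\cL(x)}
=a_k\in[0,\infty),\quad k=1,\ldots,M,\qquad \sum_ka_k>0 .
\end{equation}
The classes in $\cH=\{k:a_k>0\}$ are called \emph{heavy}, and the others
\emph{light}. A light class may still have infinite variance. For example,
\eqref{eq:RV} holds for any set of Pareto classes whose smallest shape parameter
is in $(1,2)$, together with any classes of finite variance.

Besides Karamata's integration theorem, we use the following facts from
\cite[Sections 1.5 and 8.1]{BGT87}.
\begin{itemize}
\item[(F1)] Let $X\ge0$ and $\Prob(X>x)\sim x^{-\beta}\cL(x)$. If $0<\beta<2$, then
$\E(1-\cos\theta X)\sim s_\beta\theta^\beta\cL(1/\theta)$ as $\theta\downarrow0$,
where $s_\beta>0$ depends only on $\beta$. If $0<\beta<1$, then also
$1-\E e^{-\theta X}\sim\Gamma(1-\beta)\theta^\beta\cL(1/\theta)$.
\item[(F2)] Let $\eta>0$. As $x\to\infty$, $r^{-\eta}\cL(rx)/\cL(x)\to r^{-\eta}$
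uniformly in $r\ge1$. Moreover, $\cL(rx)/\cL(x)\ge r^{-\eta}/2$ for all $r\ge1$
once $x$ is large enough (Potter's bound).
\end{itemize}

\section{Expected sojourn times and optimal weights}\label{sec:mean}

For a weight vector $g$ define
\begin{equation}\label{eq:gbar}
\bar g=\frac{\sum_ka_kg_k^{2-\alpha}}{\sum_ka_kg_k^{1-\alpha}},\qquad
y_k(g)=\frac{\bar g}{g_k},\qquad C^*(g)=\sum_kc_kp_k\,y_k(g).
\end{equation}

\begin{Theorem}\label{th:mean}
Assume \eqref{eq:RV}. For every fixed $g$, as $\rho\uparrow1$,
\[
\overline T_k/\overline T_k^{PS}\to y_k(g),\quad k=1,\ldots,M,
\qquad\text{and}\qquad \eps\,C_\rho(g)\to C^*(g).
\]
A vector $y\in(0,\infty)^M$ equals $y(g)$ for some $g$ if and only if
\begin{equation}\label{eq:cons}
\sum_ka_k\,y_k^{\alpha-2}(1-y_k)=0 .
\end{equation}
\end{Theorem}

\begin{Theorem}\label{th:opt}
Assume \eqref{eq:RV}, and give each heavy class the index $I_k=c_kp_k/a_k$. There
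are unique positive numbers $\kappa$ and $g_k^*$, $k\in\cH$, such that
\begin{gather}
(2-\alpha)(g_k^*)^{3-\alpha}+(\alpha-1)(g_k^*)^{2-\alpha}=\kappa I_k,
\qquad k\in\cH,\label{eq:index}\\
\sum_{k\in\cH}a_k(g_k^*)^{1-\alpha}(g_k^*-1)=0.\label{eq:norm}
\end{gather}
Put $y_k^*=1/g_k^*$ for heavy classes and $y_k^*=0$ for light classes. Then the
following statements hold as $\rho\uparrow1$.
\begin{itemize}
\item[(i)] $\eps\inf_gC_\rho(g)\to C^*_{\min}:=\sum_kc_kp_ky_k^*$.
\item[(ii)] Giving the heavy classes the weights $g_k^*$, and the light classes a
weight that tends to infinity slowly enough, is asymptotically optimal.
\item[(iii)] Every asymptotically optimal family $g^\rho$ satisfies
$y(g^\rho)\to y^*$. Equivalently, for $j\in\cH$ the ratio $g^\rho_k/g^\rho_j$
tends to $g_k^*/g_j^*$ if $k$ is heavy, and to infinity if $k$ is light.
\item[(iv)] If every light class has finite variance, in particular if there are
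no light classes, the condition in (iii) is also sufficient.
\end{itemize}
\end{Theorem}

\begin{Remark}
The optimal weight increases with the index. If all classes are heavy, PS is
asymptotically optimal exactly when the indices are equal. If the sizes differ
only in scale and have means $1/\mu_k$, then $a_k$ is proportional to
$p_k\mu_k^{1-\alpha}$, so $I_k$ is proportional to $c_k\mu_k^{\alpha-1}$. Thus
even the order of the classes can differ from that of the $c\mu$-rule.
\end{Remark}

\begin{Remark}
Setting $\alpha=2$ and $a_k=\hat\lambda_k\E B_k^2$ in \eqref{eq:gbar} turns
$\bar g$ into \eqref{eq:finvar}. The left side of \eqref{eq:index} is then
constant, so there is no finite solution unless the indices coincide. At the other
end, $\alpha=1$, equation \eqref{eq:index} becomes the square-root rule
$g_k^*=\sqrt{\kappa I_k}$. The theorems themselves concern $1<\alpha<2$ only.
\end{Remark}

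We prove the two theorems through a sequence of lemmas. The first three lemmas do
not use \eqref{eq:RV}.

\subsection*{The branching process}

During a busy period, let \emph{virtual time} advance at rate $1/Z$. In virtual
time a class $k$ job stays for $L_k=B_k/g_k$, and class $i$ jobs arrive at rate
$\lambda_iZ$. Attribute each arrival to one of the jobs present, chosen with
probability proportional to its weight. The busy period becomes a branching
process in which, independently of all other jobs, a class $k$ job produces class
$i$ children at rate $g_k\lambda_i$ throughout its life \cite{Gri92}.

From now on $N_k(t)$ and $Z(t)$ refer to this process, with the ancestor born at
virtual time $0$. They vanish for $t<0$. Let $\Prob_k$ be its law when the ancestor
has class $k$, and let $\Q=\sum_k\lambda_k\Prob_k$. We write $\Q[\,\cdot\,]$ for
integration against this finite measure. Given that the ancestor has class $k$ and
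lifetime $l$, the birth times of its children, marked by the families that they
start, form a Poisson process of intensity
\begin{equation}\label{eq:poisson}
g_k\mathbf 1_{[0,l)}(s)\,ds\otimes\Q .
\end{equation}
The number of births up to time $t$ is dominated by a Yule process, so all moments
of $Z(t)$ are locally bounded in $t$.

A regeneration cycle of the queue has mean length $1/(\eps\sum_k\lambda_k)$, and a
virtual interval $ds$ lasts $Z(s)\,ds$ in real time. Let $\Phi\ge0$ be a functional
of the present and future populations, in virtual time and up to the end of the
busy period. The renewal-reward theorem gives its stationary mean:
\begin{equation}\label{eq:cycle}
\E[\Phi;\,Z>0]=\eps\int_0^\infty\Q\big[Z(s)\,\Phi(N(s+\cdot))\big]\,ds .
\end{equation}

Let $B_k^e$ have density $\Prob(B_k>x)/\E B_k$, and put $X_k=B_k^e/g_k$. Define
\[
\psi(t)=\sum_k\lambda_kg_k\Prob(L_k>t)\quad(t\ge0),\qquad
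u=\delta_0+\sum_{n\ge1}\psi^{*n},\qquad U(t)=u([0,t]).
\]
Functions on $[0,\infty)$ are extended by zero to $t<0$. The function $\psi/\rho$
is the mixture of the densities of the $X_k$ with probabilities $p_k$. Hence
$\eps U$ is the distribution function of a geometric sum $V$, whose only atom is
$\Prob(V=0)=\eps$. For locally bounded $f$, the equation $m=f+\psi*m$ has the
unique locally bounded solution $m=u*f$. We write
\[
\Delta_lf(t)=f(t)-f(t-l),\qquad \hat f(\xi)=\int e^{i\xi t}f(t)\,dt,
\]
and use the same notation for transforms of measures. Thus
$\Delta_lU=\mathbf 1_{[0,l)}*u$ and $\hat u=1/(1-\hat\psi)$.

\begin{Lemma}\label{lem:second}
Let $Y(t)=\sum_kv_kN_k(t)$ with real $v_k$, and let
$f(t)=\sum_k\lambda_kv_k\Prob(L_k>t)$ for $t\ge0$. The mean of $Y$, given that the
ancestor has class $k$ and lifetime $l$, is
\begin{equation}\label{eq:condmean}
m_{k,l}=v_k\mathbf 1_{[0,l)}+g_k\,\Delta_lU*f .
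\end{equation}
For $Y=Z$ this equals $g_k\Delta_lU$. Furthermore,
\begin{equation}\label{eq:square}
\eps\int\Q[Y(s)^2]\,ds=\sum_k\lambda_k\E\|m_{k,L_k}\|_2^2 ,
\end{equation}
and for $t\ge0$ the function $b(t):=\eps\int\Q[Z(s)Z(s+t)]\,ds$ equals
$\sum_kb_k(t)$, where
\begin{equation}\label{eq:bk}
b_k(t)=\lambda_kg_k^2\,\E\int\Delta_{L_k}U(s)\,\Delta_{L_k}U(s+t)\,ds\ \ge0 .
\end{equation}
\end{Lemma}

\begin{proof}
Let $m(t)=\Q[Y(t)]$. By \eqref{eq:poisson},
$m_{k,l}=v_k\mathbf 1_{[0,l)}+g_k\mathbf 1_{[0,l)}*m$. Averaging over the ancestor
gives $m=f+\psi*m$, so $m=u*f$, and \eqref{eq:condmean} follows. For $Y=Z$ we have
$f=\psi$, and we use $\delta_0+u*\psi=u$.

Let $w(s)=\Q[Y(s)^2]$. By \eqref{eq:poisson}, the conditional variance of $Y$ is
$g_k\mathbf 1_{[0,l)}*w$. Therefore $w=\sum_k\lambda_k\E m_{k,L_k}^2+\psi*w$, that
is, $w=u*\sum_k\lambda_k\E m_{k,L_k}^2$. Integration gives \eqref{eq:square},
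because $u$ has mass $1/\eps$. The same argument, applied to the conditional
covariance of $Z(s)$ and $Z(s-t)$, gives \eqref{eq:bk}.
\end{proof}

Now put $\phi_k(\theta)=\hat\lambda_k\E(1-\cos\theta B_k)$ and
\[
D(\xi)=\sum_kg_k\phi_k(\xi/g_k),\qquad
R_k(\xi)=\frac{g_k^2\phi_k(\xi/g_k)}{D(\xi)},\qquad
\sigma(d\xi)=\frac{\eps\rho\,|\hat u(\xi)|^2D(\xi)}{\pi\xi^2}\,d\xi .
\]
The zeros of $D$ form a discrete set, which we ignore. Since $\sum_kR_k/g_k=1$, the
function $R=\sum_kR_k$ is, at each frequency $\xi\in\mathbb R$, an average of the
weights.

\begin{Lemma}\label{lem:spectral}
For all $t\ge0$,
\begin{equation}\label{eq:spectral}
\eps b_k(t)=\int\cos(\xi t)\,R_k(\xi)\,\sigma(d\xi),\qquad
\int\cos(\xi t)\,\sigma(d\xi)=1-\eps U(t).
\end{equation}
In particular, $\sigma$ has mass $\rho$ and $\eps\E Z=\int R\,d\sigma$. Moreover,
\begin{equation}\label{eq:T}
T_k(x)=\int_0^{x/g_k}\big(g_kU(t)+b(t)\big)\,dt,\qquad
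\frac{\overline T_k}{\overline T_k^{PS}}
=\E[\eps U(X_k)]+\frac{\E[\eps b(X_k)]}{g_k}.
\end{equation}
\end{Lemma}

The decomposition \eqref{eq:T} and the use of a cosine transform go back to
\cite{FMI80}, and the first identity in \eqref{eq:spectral} is a form of the power
spectrum of a marked Hawkes process \cite{BM02}. We give a derivation that
requires only finite means.

\begin{proof}
The transform of $\Delta_lU$ has squared modulus
$2|\hat u(\xi)|^2(1-\cos\xi l)/\xi^2$. So the first identity is Plancherel's
formula applied to \eqref{eq:bk}. Next,
$\operatorname{Im}\hat\psi(\xi)=\rho D(\xi)/\xi$ and
$\operatorname{Im}\hat u=|\hat u|^2\operatorname{Im}\hat\psi$. Hence
\[
\sigma(d\xi)=\frac{\eps\operatorname{Im}\hat u(\xi)}{\pi\xi}\,d\xi
=\frac{\E\sin\xi V}{\pi\xi}\,d\xi .
\]
The Dirichlet integrals $\int_{-n}^n\cos(\xi t)\sin(\xi V)/(\pi\xi)\,d\xi$ are
uniformly bounded and tend almost surely to $\mathbf 1\{V>t\}$. Taking expectations
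with $t=0$ shows that the positive measure $\sigma$ has mass $\rho$. For general
$t$ we obtain the second identity. By \eqref{eq:cycle}, $\E Z=b(0)$.

Tag an arriving class $k$ job of size $x$, and measure virtual time from its
arrival. Let $Z^{\rm own}(t)$ be the weight of this job and its descendants. Let
$Z^{\rm old}(t)$ be the weight of the jobs that it finds and their descendants.
Then
\begin{equation}\label{eq:S}
S_k(x)=\int_0^{x/g_k}\big(Z^{\rm own}(t)+Z^{\rm old}(t)\big)\,dt .
\end{equation}
By Lemma~\ref{lem:second}, $\E Z^{\rm own}(t)=g_kU(t)$ for $t<x/g_k$. A Poisson
arrival finds the stationary state, and in virtual time the old families evolve as
if the tagged job were absent. So \eqref{eq:cycle} gives $\E Z^{\rm old}(t)=b(t)$.
This proves the first formula in \eqref{eq:T}. The second follows by averaging over
$x$.
\end{proof}

Multiplying all weights by a constant changes neither the queue nor $y(g)$. We may
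therefore work in the sets
\[
\cG=\{g:\min_kg_k=1\},\qquad \cG_K=\{g\in\cG:\max_{k\in\cH}g_k\le K\}.
\]

\begin{Lemma}\label{lem:conc}
Let $\delta>0$. The quantities $\sup_{t\ge0}e^{-t}U(t)$ and
$\sup_{|\xi|>\delta}|\hat u(\xi)|$ are bounded uniformly in $g\in\cG$ and $\rho<1$.
As $\rho\uparrow1$, uniformly in $g\in\cG$,
\[
\E[\eps U(X_k)]\to0,\qquad \sigma(\{|\xi|>\delta\})\to0 .
\]
\end{Lemma}

\begin{proof}
Some class $j$ has $g_j=1$, and hence $X_j=B_j^e$. Therefore
\[
1-\int e^{-t}\psi(t)\,dt\ \ge\ \sum_kp_k(1-\E e^{-X_k})\ \ge\
\min_jp_j(1-\E e^{-B_j^e})=:1/K_0 .
\]
It follows that $U(t)\le e^t\int e^{-s}u(ds)\le K_0e^t$. Similarly,
\[
|1-\hat\psi(\xi)|\ \ge\ 1-\rho\sum_kp_k\E\cos\xi X_k\ \ge\
\min\Big\{1,\ \min_jp_j\E(1-\cos\xi B_j^e)\Big\}.
\]
The right side is bounded away from zero on $|\xi|>\delta$, since each $B_j^e$ has
a density.

As $X_k\le B_k^e$, we have $\E[\eps U(X_k)]\le\E\min(1,\eps K_0e^{B_k^e})\to0$.
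Finally, \eqref{eq:spectral} gives $\int(1-\cos\xi t)\,\sigma(d\xi)\le\eps U(t)$.
Averaging over $t\in[0,2/\delta]$ yields
$\sigma(\{|\xi|>\delta\})\le2\eps K_0e^{2/\delta}$.
\end{proof}

\subsection*{The limit of the cost}

For the rest of this section we assume \eqref{eq:RV}. Put
$\phi(\xi)=s_\alpha|\xi|^\alpha\cL(1/|\xi|)$. By (F1),
$\phi_k(\xi)/\phi(\xi)\to a_k$ as $\xi\to0$. For a light class, this follows by
applying (F1) to its mixture with a heavy class and subtracting. By (F2) with
$\eta=\alpha-1$,
\begin{equation}\label{eq:unif}
\frac{r\,\phi_k(\xi/r)}{\phi(\xi)}\to a_kr^{1-\alpha}\quad\text{as }\xi\to0,
\quad\text{uniformly in }r\ge1 .
\end{equation}
For any set $\mathcal S$ of classes, \eqref{eq:spectral} gives
\begin{equation}\label{eq:basic}
\Big|\eps\sum_{j\in\mathcal S}b_j(t)-\bar g\Big|\le
\int\Big|\sum_{j\in\mathcal S}R_j-\bar g\Big|\,d\sigma+\bar g\,\eps U(t).
\end{equation}

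\begin{proof}[Proof of Theorem~\ref{th:mean}]
Fix $g\in\cG$. The function $R$ is bounded and does not depend on $\rho$. By
\eqref{eq:unif}, $R(\xi)\to\bar g$ as $\xi\to0$. So Lemma~\ref{lem:conc} gives
$\int|R-\bar g|\,d\sigma\to0$. Apply \eqref{eq:basic} to the set of all classes and
substitute in \eqref{eq:T}. This gives
$\overline T_k/\overline T_k^{PS}\to\bar g/g_k$. The limit of the cost follows from
\begin{equation}\label{eq:cost}
\eps\,C_\rho(g)=\rho\sum_kc_kp_k\,\overline T_k/\overline T_k^{PS}.
\end{equation}
Dividing the identity $\sum_ka_kg_k^{2-\alpha}=\bar g\sum_ka_kg_k^{1-\alpha}$ by
$\bar g^{2-\alpha}$ gives \eqref{eq:cons}. Conversely, if $y$ satisfies
\eqref{eq:cons}, the weights $g_k=1/y_k$ have $\bar g=1$, so $y(g)=y$.
\end{proof}

Convergence for fixed $g$ is not enough for Theorem~\ref{th:opt}, because weight
ratios that grow with the load might do better. The next two lemmas exclude this.

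\begin{Lemma}\label{lem:uniform}
For every $K\ge1$, as $\rho\uparrow1$, we have $\eps C_\rho(g)\ge C^*(g)-o(1)$
uniformly in $g\in\cG_K$. If every light class has finite variance, then
$\eps C_\rho(g)=C^*(g)+o(1)$ uniformly in $g\in\cG_K$.
\end{Lemma}

\begin{proof}
On $\cG_K$ we have $\sum_ka_kg_k^{1-\alpha}\ge K^{1-\alpha}\sum_ka_k>0$. So
\eqref{eq:unif} shows that $\sum_{j\in\cH}R_j(\xi)\to\bar g$ as $\xi\to0$,
uniformly on $\cG_K$. Both $\sum_{j\in\cH}R_j$ and $\bar g$ are at most $K$. By
\eqref{eq:basic} with $\mathcal S=\cH$, Lemma~\ref{lem:conc} and \eqref{eq:T},
\[
\frac{\overline T_k}{\overline T_k^{PS}}
=y_k(g)+\frac1{\E B_k}\sum_{j\notin\cH}\E\int_0^{L_k}\eps b_j(t)\,dt+o(1)
\]
uniformly on $\cG_K$. Since $b_j\ge0$, the first claim follows from
\eqref{eq:cost}.

For the second claim we use the following consequence of \eqref{eq:spectral}:
\begin{equation}\label{eq:fejer}
\int_0^x\Big(1-\frac tx\Big)\eps b_j(t)\,dt
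=\int\frac{1-\cos\xi x}{x\xi^2}\,R_j(\xi)\,\sigma(d\xi).
\end{equation}
If $\E B_j^2<\infty$, then $g_j^2\phi_j(\xi/g_j)\le\hat\lambda_j\E B_j^2\,\xi^2/2$
for every $g_j$. Since $\xi^2=o(\phi(\xi))$, the number
\[
\eta(\delta)=\sup_{g\in\cG_K}\ \sup_{0<|\xi|\le\delta}R_j(\xi)
\]
tends to zero with $\delta$. By the same inequality and Lemma~\ref{lem:conc}, the
density of $R_j\,d\sigma$ on $|\xi|>\delta$ is at most $K_\delta\eps$, where
$K_\delta$ does not depend on $g$ or $\rho$. The kernel on the right of
\eqref{eq:fejer} is at most $x/2$, and its Lebesgue integral is $\pi$. Taking
$x=2l$, we get
\[
\int_0^l\eps b_j(t)\,dt\le2\int_0^{2l}\Big(1-\frac t{2l}\Big)\eps b_j(t)\,dt
\le2l\,\eta(\delta)+2\pi K_\delta\,\eps .
\]
Put $l=L_k\le B_k$, take expectations, and let first $\rho\uparrow1$ and then
$\delta\downarrow0$.
\end{proof}

\begin{Lemma}\label{lem:coercive}
There are $\gamma>0$ and $\rho_0<1$ such that
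\[
\eps\,C_\rho(g)\ge\gamma\max_{j\in\cH}g_j^{1-\alpha/2}
\qquad\text{for all }g\in\cG\text{ and }\rho\in[\rho_0,1).
\]
\end{Lemma}

\begin{proof}
Choose $x>0$ with $\Prob(B_k\ge x)\ge1/2$ for all $k$. By \eqref{eq:unif}, and by
Potter's bound with $\eta=1-\alpha/2$, there is $\delta\in(0,1/x]$ such that
\[
D(\xi)\le\Big(1+\sum_ka_k\Big)\phi(\xi),\qquad
g_j^2\phi_j(\xi/g_j)\ge\frac{a_j}4\,g_j^{1-\alpha/2}\phi(\xi)
\]
for all $0<|\xi|\le\delta$, $g\in\cG$ and $j\in\cH$. For these $\xi$ we thus have
$R(\xi)\ge\gamma_1\max_{j\in\cH}g_j^{1-\alpha/2}$ with a constant $\gamma_1>0$, and
also $(1-\cos\xi x)/(x\xi^2)\ge x/3$. By Lemma~\ref{lem:conc}, there is
$\rho_0\in(1/2,1)$ such that $\sigma([-\delta,\delta])\ge1/2$ for all
$\rho\ge\rho_0$ and $g\in\cG$.

Let $k$ be a class with $g_k=1$. Both integrands in \eqref{eq:fejer} are
nonnegative, so \eqref{eq:T} gives
\[
\eps T_k(x)\ge\int_0^x\Big(1-\frac tx\Big)\eps b(t)\,dt
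\ge\frac{\gamma_1x}6\max_{j\in\cH}g_j^{1-\alpha/2}.
\]
Since $T_k$ is increasing, $C_\rho(g)\ge c_k\lambda_kT_k(x)/2$, and the claim
follows.
\end{proof}

\begin{Lemma}\label{lem:convex}
The system \eqref{eq:index}--\eqref{eq:norm} has a unique positive solution, and
$\inf_gC^*(g)=C^*_{\min}$. Along any sequence of weight vectors,
$C^*(g)\to C^*_{\min}$ if and only if $y(g)\to y^*$.
\end{Lemma}

\begin{proof}
The function $h(y)=y^{\alpha-2}-y^{\alpha-1}$ is strictly convex on $(0,\infty)$,
and it decreases strictly from $+\infty$ to $-\infty$. The system reads
\[
-h'(y_k^*)=\kappa I_k\quad(k\in\cH),\qquad \sum_{k\in\cH}a_kh(y_k^*)=0 .
\]
Since $-h'$ is a decreasing bijection of $(0,\infty)$, the first equations
determine each $y_k^*$ as a decreasing bijective function of
$\kappa\in(0,\infty)$. The sum then increases strictly and continuously from
$-\infty$ to $+\infty$, so it has exactly one zero.

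Let $y=y(g)$. By \eqref{eq:cons}, $\sum_{k\in\cH}a_kh(y_k)=0$. Also
$-a_kh'(y_k^*)=\kappa c_kp_k$ for $k\in\cH$. Therefore
\[
C^*(g)-C^*_{\min}
=\frac1\kappa\sum_{k\in\cH}a_k\big[h(y_k)-h(y_k^*)-h'(y_k^*)(y_k-y_k^*)\big]
+\sum_{k\notin\cH}c_kp_ky_k .
\]
Every term is nonnegative and tends to zero if and only if $y_k\to y_k^*$. Finally,
give the heavy classes the weights $g_k^*$ and the light classes a weight $r$. Then
$\bar g=1$ by \eqref{eq:norm}, so $y(g)\to y^*$ as $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
Theorem~\ref{th:mean} and Lemma~\ref{lem:convex} give
$\limsup\eps\inf_gC_\rho(g)\le C^*_{\min}$. Choose $K\ge1$ with
$\gamma K^{1-\alpha/2}>C^*_{\min}+1$. By Lemma~\ref{lem:coercive},
$\eps C_\rho(g)>C^*_{\min}+1$ on $\cG\setminus\cG_K$ for $\rho\ge\rho_0$. On
$\cG_K$, Lemma~\ref{lem:uniform} gives, uniformly,
\[
\eps C_\rho(g)\ge C^*(g)-o(1)\ge C^*_{\min}-o(1).
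\]
This proves (i). Statement (ii) follows by a diagonal argument from
Theorem~\ref{th:mean}, applied to the weights at the end of the last proof.

If $g^\rho\in\cG$ is asymptotically optimal, the same two bounds show that
$g^\rho\in\cG_K$ for $\rho$ close to $1$, and that $C^*(g^\rho)\to C^*_{\min}$. So
Lemma~\ref{lem:convex} gives (iii). Conversely, suppose that $g^\rho\in\cG$ and
$y(g^\rho)\to y^*$. Then $g_k^\rho=\max_jy_j(g^\rho)/y_k(g^\rho)$ stays bounded for
$k\in\cH$, and the second part of Lemma~\ref{lem:uniform} gives (iv).
\end{proof}

\section{Queue length and sojourn time distributions}\label{sec:law}

In this section $g$ is fixed and $g_{\max}=\max_kg_k$. To describe the limit under
\eqref{eq:RV}, let $G$ be the weight of a random class, where class $k$ is chosen
with probability
\[
\omega_k=\frac{a_kg_k^{1-\alpha}}{\sum_ja_jg_j^{1-\alpha}} .
\]
Thus $\E G=\bar g$. Let $W$ be the continuous Mittag-Leffler distribution function,
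and $\nu$ the measure on $(0,\infty)$, given by
\[
\int_0^\infty e^{-st}\,dW(t)=\frac1{1+s^{\alpha-1}},\qquad
\nu((l,\infty))=\frac{\alpha-1}{\Gamma(2-\alpha)}\,l^{-\alpha}.
\]
Put $A_1=W$ and, recursively for $n\ge2$,
\begin{equation}\label{eq:rec}
F_n(t)=\sum_{\cP}\E\big[G^{|\cP|-1}\big]\int\prod_{J\in\cP}\Delta_lA_{|J|}(t)\,\nu(dl),
\qquad A_n(t)=\int_0^tW(t-s)F_n(s)\,ds .
\end{equation}
Here $\cP$ runs over the partitions of $\{1,\ldots,n\}$ into at least two blocks.

\begin{Theorem}\label{th:law}
Fix $g$ and let $\rho\uparrow1$.
\begin{itemize}
\item[(i)] For arbitrary job size distributions with finite means, and every $x>0$,
\[
\eps\,\E\Big|N_k-\frac{p_k}{g_k}Z\Big|\to0,\qquad
\eps\,\E\Big|S_k(x)-\frac x{g_k}Z\Big|\to0 .
\]
In the second formula, $Z$ is the total weight that the job finds on arrival.
\item[(ii)] Under \eqref{eq:RV}, there is a unique law of a variable $\Xi\ge0$ such
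that $\E\Xi^n=\int_0^\infty F_{n+1}(t)\,dt$ for all $n\ge1$. In distribution,
\[
\eps\,(N_1,\ldots,N_M)\to\Big(\frac{p_1}{g_1},\ldots,\frac{p_M}{g_M}\Big)\,\Xi,
\qquad \eps\,S_k(x)\to\frac x{g_k}\,\Xi .
\]
\item[(iii)] This law satisfies $\E\Xi=\bar g$,
$\ n!\,\bar g^{\,n}\le\E\Xi^n\le n!\,g_{\max}^n$, and
\[
\E\Xi^2=2\bar g^{\,2}+d_\alpha\operatorname{Var}G,\qquad
d_\alpha=\int\|\Delta_lW\|_3^3\,\nu(dl)\in(0,1].
\]
It is exponential if and only if all heavy classes have the same weight.
\end{itemize}
\end{Theorem}

\begin{Remark}
For $0\le\theta<1/g_{\max}$, the series $H_\theta=\sum_{n\ge1}\theta^nA_n/n!$
converges by (iii), and $\E e^{\theta\Xi}=\partial_\theta H_\theta(\infty)$.
Summing the nonnegative terms in \eqref{eq:rec} gives
\[
H_\theta=\theta W+W*\int
\E\Big[\frac{e^{G\Delta_lH_\theta}-1-G\Delta_lH_\theta}{G}\Big]\,\nu(dl).
\]
For $G\equiv1$ this is an integrated form of the nonlinear Volterra equation of
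\cite{Xu21}.
\end{Remark}

\begin{Lemma}\label{lem:moments}
Assume \eqref{eq:RV}. Then $\int\|\Delta_lW\|_2^2\,\nu(dl)=1$, every $F_n$ is
integrable, and $\E(\eps Z)^n\to\int_0^\infty F_{n+1}(t)\,dt$ for all $n\ge1$.
\end{Lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:law}]
(i) We may take $g\in\cG$. By Lemma~\ref{lem:spectral}, $\E Z\le g_{\max}/\eps$. So
for any $Y$ that vanishes when $Z=0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
(\eps\,\E|Y|)^2\le g_{\max}\,\eps\,\E[Y^2/Z;\,Z>0].
\end{equation}
Take $Y=N_k-p_kZ/g_k$, that is, $v_j=\mathbf 1\{j=k\}-p_kg_j/g_k$ in
Lemma~\ref{lem:second}. The function $f/\rho$ is integrable and does not depend on
$\rho$, and $\hat f(0)=\rho\sum_jp_jv_j/g_j=0$. By \eqref{eq:cycle},
\eqref{eq:condmean}, \eqref{eq:square} and Plancherel's formula,
\[
\eps\,\E[Y^2/Z;\,Z>0]\le2\eps\sum_j\frac{p_jv_j^2}{g_j}+2\int|\hat f|^2R\,d\sigma .
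\]
The right side tends to zero by Lemma~\ref{lem:conc}, which proves the first claim.

Next take $Y=Z^{\rm old}(t)-Z$. By \eqref{eq:cycle} and \eqref{eq:spectral},
\[
\E[Y^2/Z;\,Z>0]\le\eps\int_{\mathbb R}\Q\big[(Z(s+t)-Z(s))^2\big]\,ds
=2\big(b(0)-b(t)\big)\le2g_{\max}U(t).
\]
On $[0,x/g_k)$ we have $\E Z^{\rm own}(t)=g_kU(t)$, and $U$ is bounded there
uniformly in $\rho$. The second claim now follows from \eqref{eq:S} and
\eqref{eq:CS}.

(ii) and (iii). Let $F_n^{PS}$ be given by \eqref{eq:rec} with $G\equiv1$. Apply
Lemma~\ref{lem:moments} to $g=(1,\ldots,1)$, for which $Z$ is geometric. This gives
$\int F_{n+1}^{PS}=n!$. For general $g$ we claim that
\[
\bar g^{\,n-1}F_n^{PS}\le F_n\le g_{\max}^{n-1}F_n^{PS},\qquad n\ge2 .
\]
This follows by induction from \eqref{eq:rec}. Indeed,
$\Delta_lA_r=\Delta_lW*F_r$ for $r\ge2$, with $\Delta_lW\ge0$. Also
$\bar g^{\,r}\le\E G^r\le g_{\max}^r$, and
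$|\cP|-1+\sum_{J\in\cP}(|J|-1)=n-1$.

Hence the limit of $\E(\eps Z)^n$ lies between $n!\,\bar g^{\,n}$ and
$n!\,g_{\max}^n$. By the method of moments, these limits are the moments of a
unique law, and $\eps Z\to\Xi$ in distribution. Together with (i) this proves (ii).

For $n=2$ and $n=3$, the recursion gives
\[
F_2=\bar g\,F_2^{PS},\qquad
F_3=\bar g^{\,2}F_3^{PS}+\operatorname{Var}G\int(\Delta_lW)^3\,\nu(dl).
\]
Integration yields the first two moments. We have $0<d_\alpha\le1$ by
Lemma~\ref{lem:moments}, since $0\le\Delta_lW\le1$. If $G$ is not constant, then
$\E\Xi^2>2(\E\Xi)^2$, so $\Xi$ is not exponential. If $G$ is constant, then
$F_n=\bar g^{\,n-1}F_n^{PS}$ for all $n$, so $\E\Xi^n=n!\,\bar g^{\,n}$ and $\Xi$
is exponential.
\end{proof}

\section{Numerical example}\label{sec:num}

Take two Pareto classes that differ only in scale, with $\alpha=3/2$ and
$\E B_2=256\,\E B_1$. Let $p_1=16/17$, $p_2=1/17$ and $c_1=c_2=1$. Then $a_1=a_2$
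and $I_1=16I_2$. For $r=g_1/g_2$, Theorem~\ref{th:mean} gives $y_1=r^{-1/2}$ and
$y_2=r^{1/2}$. The expected sojourn time of the system, divided by its value under
PS, therefore tends to
\[
\frac1{17}\Big(\frac{16}{\sqrt r}+\sqrt r\Big).
\]
For exponential sizes with the same means, \eqref{eq:finvar} gives $(16+r)/(1+16r)$
instead. The table shows both limits.
\begin{center}
\begin{tabular}{l|cccccc}
$r$ & 1 & 4 & 16 & 64 & 256 & 1024\\ \hline
Pareto, $\alpha=3/2$ & 1 & 0.588 & 0.471 & 0.588 & 1 & 1.912\\
Exponential & 1 & 0.308 & 0.125 & 0.078 & 0.066 & 0.063
\end{tabular}
\end{center}
The solution of \eqref{eq:index}--\eqref{eq:norm} is $g^*=(4,1/4)$. It reduces the
limiting expected sojourn time to $8/17$ of its PS value. Beyond $r=16$, further
preference for the short jobs is harmful, and beyond $r=256$ DPS is worse than PS.
So, at loads close to one, neither the comparison of \cite{KK06} nor the
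monotonicity of \cite{Osi08} extends to these Pareto classes. At the optimum,
$\E\Xi=1$ and $\E\Xi^2=2+\frac94d_{3/2}$.

\section{Conclusion}

For Poisson arrivals and job sizes satisfying \eqref{eq:RV}, we have determined in
heavy traffic the expected sojourn times that DPS can achieve, the weights that
minimize a linear holding cost, and the limit distributions for fixed weights. The
optimal weights depend on the job sizes only through $\alpha$, the load fractions
$p_k$ and the tail coefficients $a_k$. Light classes should be favoured without
bound, while heavy classes should share the server in the finite proportions
\eqref{eq:index}.

These results are limits, and we give no rate of convergence. We also do not
determine the best rate of growth for the weights of the light classes. Finding the
exact optimum at a fixed load remains open. Lemma~\ref{lem:spectral}, which holds at
every load $\rho<1$ and for all distributions with finite means, may be useful
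there.

\section{Appendix: proof of Lemma~\ref{lem:moments}}

\emph{Step 1: the time scale.} By \eqref{eq:RV}, the probability density
$\psi/\rho$, which does not depend on $\rho$, is asymptotic to
$t^{-\alpha}\cL(t)\sum_ka_kg_k^{1-\alpha}$. For $\rho>1/2$, choose $\tau$ such that
\[
\Gamma(2-\alpha)\,\rho^{-1}\int_\tau^\infty\psi(t)\,dt=\eps .
\]
Then $\tau\to\infty$ as $\rho\uparrow1$. Define
\[
W^\rho(t)=\eps U(\tau t),\qquad
\nu_k^\rho((l,\infty))=\frac\tau\eps\,\lambda_kg_k\Prob(L_k>\tau l).
\]
By Karamata's theorem and (F1),
$1-\rho^{-1}\int e^{-st/\tau}\psi(t)\,dt\sim\eps s^{\alpha-1}$. Hence
$\E e^{-sV/\tau}\to1/(1+s^{\alpha-1})$, which is the classical Mittag-Leffler limit
of \cite{BC99}. Since $W$ is continuous, $W^\rho\to W$ uniformly. Karamata's theorem
and \eqref{eq:RV} also give
\begin{equation}\label{eq:nuconv}
\nu_k^\rho((l,\infty))\to\omega_k\,\nu((l,\infty)),\qquad l>0 .
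\end{equation}

\emph{Step 2: an exact recursion.} Put $A_1^\rho=W^\rho$. For $n\ge2$ put
\[
z_n(s)=\eps^n\Q[Z(s)^n],\qquad A_n^\rho(t)=\int_0^{\tau t}z_n(s)\,ds .
\]
By \eqref{eq:cycle}, $\E(\eps Z)^n=A_{n+1}^\rho(\infty)$ for $n\ge1$.

Condition on an ancestor of class $k$ and lifetime $\tau l$. The $r$th cumulant of
$\eps Z(\tau t)$ is then $g_k\Delta_lA_r^\rho(t)$. For $r=1$ this is
Lemma~\ref{lem:second}, and for $r\ge2$ it follows from \eqref{eq:poisson}. The
$n$th moment is the sum, over all partitions of $\{1,\ldots,n\}$, of products of
cumulants. After averaging over the ancestor, the partition with one block
contributes $\psi*z_n$. Thus, for $n\ge2$,
\[
z_n(\tau t)=(\psi*z_n)(\tau t)+\frac\eps\tau F_n^\rho(t),\qquad
F_n^\rho=\sum_k\sum_{\cP}g_k^{|\cP|-1}
\int\prod_{J\in\cP}\Delta_lA^\rho_{|J|}\ \nu_k^\rho(dl),
\]
where $\cP$ has at least two blocks. Solving the renewal equation and integrating,
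we obtain
\begin{equation}\label{eq:recrho}
A_n^\rho(t)=\int_0^tW^\rho(t-s)F_n^\rho(s)\,ds,\qquad
A_n^\rho(\infty)=\|F_n^\rho\|_1 .
\end{equation}
The convergence of the moments will therefore follow once we show that
$F_n^\rho\to F_n$ in $L^1$.

\emph{Step 3: very short and very long lifetimes.} Put
$e_\rho(l)=\|\Delta_lW^\rho\|_2^2$ and $e(l)=\|\Delta_lW\|_2^2$. By \eqref{eq:bk}
and \eqref{eq:spectral},
\begin{equation}\label{eq:mass1}
\sum_k\int e_\rho\,d\nu_k^\rho=\eps\sum_k\frac{b_k(0)}{g_k}=\sigma(\mathbb R)=\rho .
\end{equation}
The characteristic function $\chi$ of $W$ satisfies
$1/\chi(\xi)=1+\int_0^\infty(1-e^{i\xi t})\,\nu((t,\infty))\,dt$. Hence
$\operatorname{Im}\chi(\xi)=|\chi(\xi)|^2\,\xi^{-1}\int(1-\cos\xi l)\,\nu(dl)$.
Plancherel's formula and the Dirichlet integral, used as in
Lemma~\ref{lem:spectral}, give
\begin{equation}\label{eq:mass2}
\int e\,d\nu=\int\frac{\operatorname{Im}\chi(\xi)}{\pi\xi}\,d\xi=1-W(0)=1 .
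\end{equation}
This is the first assertion of the lemma.

A bounded nondecreasing function $A$ that vanishes on $(-\infty,0)$ satisfies
\begin{equation}\label{eq:L1}
\|\Delta_lA-\Delta_{l'}A\|_1=|l-l'|\,A(\infty),\qquad l,l'\ge0 .
\end{equation}
So $e$ is continuous, and $|e_\rho(l)-e(l)|\le4l\,\|W^\rho-W\|_\infty$. Let
$\Lambda_\delta=[\delta,1/\delta]$ with $0<\delta<1$. By \eqref{eq:nuconv},
$\sum_k\int_{\Lambda_\delta}e_\rho\,d\nu_k^\rho\to\int_{\Lambda_\delta}e\,d\nu$.
Subtracting this from \eqref{eq:mass1} and using \eqref{eq:mass2}, we get
\begin{equation}\label{eq:tight}
\lim_{\rho\uparrow1}\sum_k\int_{\Lambda_\delta^c}e_\rho\,d\nu_k^\rho
=\int_{\Lambda_\delta^c}e\,d\nu,
\qquad\text{and this tends to $0$ as }\delta\downarrow0 .
\end{equation}

\emph{Step 4: induction.} Let $n\ge2$, and suppose that $F_r\in L^1$ and
$F_r^\rho\to F_r$ in $L^1$ for $2\le r<n$. By \eqref{eq:recrho} and Step 1, the
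nondecreasing functions $A_r^\rho$, $1\le r<n$, converge uniformly to the bounded
functions $A_r$. Below, $\rho$ is close to $1$, and $K$ denotes constants that do
not depend on $\rho$ or $l$. For $2\le r<n$ we have
$\Delta_lA_r^\rho=\Delta_lW^\rho*F_r^\rho$. So Young's inequality gives
\[
\|\Delta_lA_r^\rho\|_2^2\le Ke_\rho(l),\qquad \|\Delta_lA_r\|_2^2\le Ke(l),
\qquad 1\le r<n .
\]
Fix a partition $\cP$ with at least two blocks, and put
\[
q_l^\rho=\prod_{J\in\cP}\Delta_lA_{|J|}^\rho,\qquad
q_l=\prod_{J\in\cP}\Delta_lA_{|J|}.
\]
Estimating two factors in $L^2$ and the others in $L^\infty$, we obtain
\begin{equation}\label{eq:dom}
\|q_l^\rho\|_1\le Ke_\rho(l),\qquad \|q_l\|_1\le Ke(l).
\end{equation}
In particular $F_n\in L^1$, by \eqref{eq:mass2}. Replacing the factors one at a
time and using \eqref{eq:L1}, we also obtain
\[
\|q_l^\rho-q_l\|_1\le Kl\max_{r<n}\|A_r^\rho-A_r\|_\infty,\qquad
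\|q_l-q_{l'}\|_1\le K|l-l'| .
\]
For the first of these bounds, the difference of two factors is estimated in
$L^\infty$ and one other factor in $L^1$.

Thus $q_l^\rho\to q_l$ in $L^1$ uniformly on $\Lambda_\delta$, and $l\mapsto q_l$ is
a uniform limit there of $L^1$-valued step functions. By \eqref{eq:nuconv},
\[
\int_{\Lambda_\delta}q_l^\rho\,\nu_k^\rho(dl)\to
\omega_k\int_{\Lambda_\delta}q_l\,\nu(dl)\qquad\text{in }L^1 .
\]
By \eqref{eq:tight} and \eqref{eq:dom}, the same holds with $(0,\infty)$ in place of
$\Lambda_\delta$. Multiplying by $g_k^{|\cP|-1}$ and summing over $k$ and $\cP$
gives $F_n^\rho\to F_n$ in $L^1$. This completes the induction and the proof.
\hfill$\square$

\end{document}
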